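# LONG STEPS IN THE HYBRID GRADIENT PROJECTION METHOD

Claude

*Autonomous unpublished manuscript*

We study the hybrid gradient projection method of Zheng and Yin for a solvable constrained convex minimization problem in a Hilbert space, the gradient being $\varsigma$-Lipschitz on the whole space. We show that their strong convergence theorem does not need the step bound $2/\varsigma$. For steps bounded away from zero, it suffices that the harmonic mean and the absolute difference of two consecutive steps stay uniformly below $2/\varsigma$. For alternating steps this condition is also necessary. We then construct two unbounded step sequences, with the viscosity term applied once per block of steps, for which the whole sequence still converges strongly to the same minimizer. The objective error is $o(n^{-1.271})$ at the best iterate for the first, and $o(n^{-1.119})$ at every iterate for the second, given suitable viscosity weights.

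Keywords: minimization problem, gradient projection, hybrid method, long steps, strong convergence.

MSC2020: 90C25, 47H09, 47J25.

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space and $\mathcal C\subset\mathcal H$ is nonempty, closed and convex. The metric projection $P_{\mathcal C}$ is characterized by

$$\langle x-P_{\mathcal C}x,\;p-P_{\mathcal C}x\rangle\le0,\quad\forall x\in\mathcal H,\ p\in\mathcal C.\tag{1}$$

We consider the problem

$$\min_{x\in\mathcal C}\varphi(x),\tag{2}$$

where $\varphi:\mathcal H\to\mathbb R$ is convex and Fréchet differentiable, and $\nabla\varphi$ is $\varsigma$-Lipschitz on $\mathcal H$. The solution set $\mathrm{Sol}(\mathcal C,\varphi)$ is assumed nonempty, and $\varphi^*$ is the minimum value.

For each $\varpi>0$, the solutions of (2) are the fixed points of $P_{\mathcal C}(I-\varpi\nabla\varphi)$. Iterating this map with $\varpi<2/\varsigma$ gives in general only weak convergence. Viscosity and hybrid steepest descent terms restore strong convergence ([13, 14]). In this direction, Zheng and Yin [18] studied the iteration

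$$x_{n+1}=P_{\mathcal C}(I-\varpi_n\nabla\varphi)P_{\mathcal C}\big(\tau_n\mu\psi(x_n)+(I-\tau_n\phi)x_n\big).\tag{3}$$

Here $\psi:\mathcal C\to\mathcal H$ is a contraction with coefficient $\delta\in(0,1)$, and $\phi$ is a bounded linear operator with $\langle\phi x,x\rangle\ge\sigma\|x\|^2$, $\sigma>0$. They assumed

**(C1)** $\tau_n\to0$, $\sum_n\tau_n=\infty$ and $0<\mu<\sigma/\delta$;

**(C2)** $0<\liminf\varpi_n\le\limsup\varpi_n<2/\varsigma$ and $\varpi_{n+1}-\varpi_n\to0$,

and proved that $\{x_n\}$ converges strongly to the unique $\hat x\in\mathrm{Sol}(\mathcal C,\varphi)$ such that

$$\langle\phi(\hat x)-\mu\psi(\hat x),\;x-\hat x\rangle\ge0,\quad\forall x\in\mathrm{Sol}(\mathcal C,\varphi).\tag{4}$$

Conditions on $\varpi_{n+1}-\varpi_n$ can be avoided by the theory of strongly nonexpansive sequences ([3, 4]), and the step $2/\varsigma$ is allowed in a related Tikhonov scheme [7]. These arguments need each gradient step to be nonexpansive, which fails in general beyond $2/\varsigma$.

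Longer steps have been studied for methods without a viscosity term. Grimmer [9] analysed periodic patterns for unconstrained gradient descent. Put

$$\rho=1+\sqrt2,\qquad\alpha=\log_2\rho=1.2715\ldots,\qquad\beta=\frac{2\alpha}{1+\alpha}=1.1195\ldots.$$

The silver steps of Altschuler and Parrilo [1] give the objective error $O(n^{-\alpha})$ at selected times. This exponent is optimal for gradient descent with prescribed steps ([11, 15]). Zhang, Lee, Du and Chen [17] obtained $O(n^{-\beta})$ at all times in the unconstrained case. Bok and Altschuler [6] extended the first rate to projected and proximal steps, and suggested that the second should extend too. These results give neither strong convergence of the iterates nor the selection (4).

In this paper we keep the iteration (3) and prove three results.

* Theorem 3.1 keeps (C1) and replaces (C2) by the weaker condition

  **(C2′)** $\displaystyle\liminf\varpi_n>0,\quad\liminf\Big(\frac1{\varpi_n}+\frac1{\varpi_{n+1}}\Big)>\varsigma,\quad\limsup|\varpi_{n+1}-\varpi_n|<\frac2\varsigma.$

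  For example, the steps may alternate between $1.41/\varsigma$ and $3.4/\varsigma$. A more general block condition allows arbitrarily large average steps.
* Theorem 3.2 shows that (C2′) is necessary and sufficient for steps of period two. It also gives the exact threshold for a family of longer periodic patterns.
* Theorem 3.3 uses unbounded steps and applies the viscosity term once per block. It gives strong convergence to $\hat x$ together with either the best-iterate rate $o(n^{-\alpha})$ or, for another schedule and suitable weights, the rate $o(n^{-\beta})$ at every iterate. With bounded steps, no exponent larger than $1$ holds for all problems.

## 2. Preliminaries

Replacing $\varphi$ by $(\varphi-\varphi^*)/\varsigma$ and $\varpi_n$ by $h_n=\varsigma\varpi_n$ does not change (3). In this section and in all proofs we therefore take $\varsigma=1$ and $\varphi^*=0$. By [5, Theorem 18.15], for all $x,y\in\mathcal H$,

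$$\tfrac12\|\nabla\varphi(y)-\nabla\varphi(x)\|^2\le\varphi(y)-\varphi(x)-\langle\nabla\varphi(x),y-x\rangle\le\tfrac12\|y-x\|^2.\tag{5}$$

For $h\ge0$, let $T_h=P_{\mathcal C}(I-h\nabla\varphi):\mathcal C\to\mathcal C$. This map is $(1+h)$-Lipschitz and fixes every solution. The map $T_1$ is nonexpansive, and its fixed point set is $\mathrm{Sol}(\mathcal C,\varphi)$.

**Definition 2.1.** *Let $x\in\mathcal C$. The residual is $R(x)=\|x-T_1x\|$. The slope $s(x)$ is the least $s\ge0$ such that $\langle\nabla\varphi(x),x-p\rangle\le s\|x-p\|$ for all $p\in\mathcal C$. For $\gamma>0$, the Moreau envelope is*

$$E_\gamma(x)=\inf_{p\in\mathcal C}\Big\{\varphi(p)+\frac{\|x-p\|^2}{2\gamma}\Big\}.$$

All three are nonnegative and vanish at solutions, and $R$ is $2$-Lipschitz. Convexity and (1) give, for $x,p\in\mathcal C$,

$$\varphi(x)-\varphi(p)\le s(x)\|x-p\|,\tag{6}$$

$$\|x-T_hx\|^2\le h\langle\nabla\varphi(x),x-T_hx\rangle,\qquad\|x-T_hx\|\le h\,s(x).\tag{7}$$

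In particular, $R\le s$. For $d=x-T_hx$ and $d'=x-T_1x$, two applications of (1) give $\langle d-hd',d-d'\rangle\le0$. Hence $(\|d\|-h\|d'\|)(\|d\|-\|d'\|)\le0$, and so

$$\|x-T_hx\|\le\max\{1,h\}R(x).\tag{8}$$

**Definition 2.2.** *A string is a finite nonempty list $\mathbf a=(a_1,\dots,a_m)$ of positive numbers. Put $|\mathbf a|=\sum_ia_i$ and $T_{\mathbf a}=T_{a_m}\cdots T_{a_1}$. The string has credit $\gamma>0$ if, for every normalized problem (2) and every $x\in\mathcal C$, the point $z=T_{\mathbf a}x$ satisfies*

$$\varphi(z)+\frac\gamma2s(z)^2\le E_\gamma(x).\tag{9}$$

*It is proximal if, with $A=|\mathbf a|$, one always has*

$$2A(\varphi(z)-\varphi(p))+\|z-p\|^2+A^2s(z)^2\le\|x-p\|^2,\quad\forall p\in\mathcal C.\tag{10}$$

A proximal string has credit $|\mathbf a|$. Inequality (10) has the form of the regularizing estimates for gradient flows [2]. It is a constrained counterpart of the inequalities defining primitive and $s$-composable schedules in [10, 16].

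**Lemma 2.1** ([8]). *If $T:\mathcal C\to\mathcal C$ is nonexpansive, $y_j\rightharpoonup y$ and $y_j-Ty_j\to0$, then $Ty=y$.*

The next lemma bounds the loss caused by one step of any length.

**Lemma 2.2.** *Let $z\in\mathcal C$, $b\ge0$ and $y=T_bz$. Then*

$$2b(\varphi(z)-\varphi(p))+\|y-p\|^2\le\|z-p\|^2+b^2s(z)^2,\quad\forall p\in\mathcal C,\tag{11}$$

$$\|y-p\|^2\le\|z-p\|^2+b\|y-z\|^2,\quad\forall p\in\mathrm{Sol}(\mathcal C,\varphi).\tag{12}$$

*If $\gamma>0$, $x\in\mathcal C$ and $\|x-y\|\le\varepsilon$, then*

$$E_\gamma(x)\le\varphi(z)+\frac12\max\Big\{0,\frac{(b-1)^2}{1+\gamma}-1\Big\}s(z)^2+\frac{2b\varepsilon s(z)+\varepsilon^2}{2\gamma}.\tag{13}$$

*Proof.* The case $b=0$ is immediate, so let $b>0$ and $g=\nabla\varphi(z)$. By (1) and convexity,

$$\|y-p\|^2\le\|z-p\|^2-\|z-y\|^2+2b(\varphi(p)-\varphi(z))+2b\langle g,z-y\rangle.$$

The bound $\langle g,z-y\rangle\le s(z)\|z-y\|$ gives (11). The bound $\langle g,z-y\rangle\le\varphi(z)-\varphi(y)+\frac12\|z-y\|^2$ from (5) gives (12).

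Put $w=(z-y)/b$. By (7), $\langle g,w\rangle\ge\|w\|^2$ and $\|w\|\le s(z)$. For $\lambda\in[0,b]$, the point $p=z-\lambda w$ lies in $\mathcal C$, and (5) yields

$$\varphi(p)+\frac{\|y-p\|^2}{2\gamma}\le\varphi(z)+\frac12\Big[(\lambda-1)^2-1+\frac{(b-\lambda)^2}\gamma\Big]\|w\|^2.$$

If $b\le1$, the choice $\lambda=b$ makes the bracket nonpositive. If $b>1$, the choice $\lambda=(b+\gamma)/(1+\gamma)$ makes it equal to $(b-1)^2/(1+\gamma)-1$. Since $\|x-p\|\le\|y-p\|+\varepsilon$ and $\|y-p\|\le b\,s(z)$, we obtain (13). □

We now compute the gain from a short step. Related one-step estimates appear in [12].

**Lemma 2.3.** *For $0<a<2$, the string $(a)$ has credit*

$$\gamma(a)=\begin{cases}a,&a\le\sqrt2,\\(2-a)/(a-1),&a\ge\sqrt2.\end{cases}$$

*For $a\le1$, it is proximal.*

*Proof.* Let $x,p\in\mathcal C$ and $z=T_ax$. Set

$$d=\frac{x-z}a,\quad e=\nabla\varphi(x)-\nabla\varphi(z),\quad r=d-e,\quad v=\nabla\varphi(p)-\nabla\varphi(z).$$

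By (1), $\langle\nabla\varphi(z)-r,p-z\rangle=\langle\nabla\varphi(x)-d,p-z\rangle\ge0$. Thus $s(z)\le\|r\|$. Use the lower bound in (5) from $z$ to $p$, first directly and then through $x$:

$$\varphi(p)-\varphi(z)\ge\langle r,p-z\rangle+\tfrac12\|v\|^2,\tag{14}$$

$$\varphi(p)-\varphi(z)\ge\langle d,p-z\rangle-a\langle e,d\rangle+\tfrac12\|e\|^2+\tfrac12\|v-e\|^2.\tag{15}$$

If $a\le1$, multiplying (15) by $2a$ gives

$$2a(\varphi(z)-\varphi(p))+\|z-p\|^2-\|x-p\|^2\le-a^2\|d\|^2+2a^2\langle e,d\rangle-a\|e\|^2\le-a^2\|r\|^2,$$

which proves (10).

Now let $0<a<2$ and $\gamma=\gamma(a)$. Adding the lower bounds in (5) for $(x,z)$ and $(z,x)$ shows that

$$\Lambda:=a\langle e,d\rangle-\|e\|^2=a\langle r,e\rangle+(a-1)\|e\|^2\ge0.$$

Combine (14) and (15) with weights $1-t$ and $t$, where $t\in[0,1]$. Since $(1-t)\|v\|^2+t\|v-e\|^2\ge t(1-t)\|e\|^2$, we get

$$\varphi(p)-\varphi(z)\ge\langle r+te,p-x\rangle+a\langle r,d\rangle+(t-t^2/2)\|e\|^2.$$

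Completing the square in $p-x$, we find that $\varphi(p)+\frac{\|x-p\|^2}{2\gamma}-\varphi(z)-\frac\gamma2\|r\|^2$ is at least

$$Q=(a-\gamma)\|r\|^2+(a-\gamma t)\langle r,e\rangle+\Big(t-\frac{(1+\gamma)t^2}2\Big)\|e\|^2.$$

Take $t=a/(1+a)$ if $a\le\sqrt2$, and $t=2(a-1)/a$ otherwise. Comparing coefficients gives, respectively,

$$Q=(1-t)\Lambda+\frac{2-a^2}{2(1+a)}\|e\|^2,\qquad Q=(1-t)\Lambda+\frac{a^2-2}{a-1}\Big\|r+\frac{a-1}ae\Big\|^2.$$

In both cases $Q\ge0$, and (9) follows. □

Part (iii) of the next lemma adapts the recursive gluing idea of [1, 10, 16] to (10).

**Lemma 2.4.** *Let $\mathbf a$ be proximal and $A=|\mathbf a|$.*

*(i) For $x,q\in\mathcal C$ and $z=T_{\mathbf a}x$,*

$$A\,s(z)\le\|x-z\|,\tag{16}$$

$$s(z)^2\le s(q)^2+\|x-q\|^2/A^2,\qquad\|z-q\|\le\|x-q\|+2A\,s(q),\tag{17}$$

$$\|T_{\mathbf a}x-T_{\mathbf a}q\|^2\le\|x-q\|^2+4A^2s(q)^2.\tag{18}$$

*(ii) If $\mathbf a'$ is proximal, so is the concatenation $(\mathbf a,\mathbf a')$.*

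*(iii) The string $(\mathbf a,A/\rho,\mathbf a)$ is proximal and has sum $\rho A$.*

*Proof.* (i) Taking $p=z$ in (10) gives (16). Taking $p=q$ and using (6) gives

$$(\|z-q\|-A\,s(q))^2+A^2s(z)^2\le\|x-q\|^2+A^2s(q)^2,$$

which implies (17). Let $q'=T_{\mathbf a}q$. Add (10) for the starting point $x$ with $p=q$ to (10) for the starting point $q$ with $p=z$. This gives

$$\|z-q'\|^2\le\|x-q\|^2+2A(\varphi(q)-\varphi(q')).$$

By (6) and (17), $\varphi(q)-\varphi(q')\le2A\,s(q)^2$. This proves (18).

(ii) Let $B=|\mathbf a'|$, $y=T_{\mathbf a}x$, $z=T_{\mathbf a'}y$ and $\Delta=\varphi(y)-\varphi(z)$. Adding (10) for the two strings yields

$$2(A+B)(\varphi(z)-\varphi(p))+\|z-p\|^2+\big[2A\Delta+A^2s(y)^2+B^2s(z)^2\big]\le\|x-p\|^2.$$

For the second string, (10) with $p=y$ and (16) give $\Delta\ge B\,s(z)^2$, while (17) gives $s(y)\ge s(z)$. So the bracket is at least $(A+B)^2s(z)^2$.

(iii) Let $b=A/\rho$, $y=T_{\mathbf a}x$, $y'=T_by$, $z=T_{\mathbf a}y'$ and $\Delta=\varphi(y)-\varphi(z)$. Since $\rho^2=2\rho+1$, we have $2A+b=\rho A$ and $A+b=\rho(A-b)$. Adding (10), (11) and (10) gives

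$$2\rho A(\varphi(z)-\varphi(p))+\|z-p\|^2+W\le\|x-p\|^2,$$

where $W=2\rho(A-b)\Delta+(A^2-b^2)s(y)^2+A^2s(z)^2$.

By (10) for the starting point $y'$ with $p=y$, and by (7),

$$-2A\Delta+\|z-y\|^2+A^2s(z)^2\le b^2s(y)^2.$$

By (11) for the step from $y$ with $p=z$, and by (16),

$$2b\Delta+A^2s(z)^2\le\|z-y\|^2+b^2s(y)^2.$$

Their sum gives $(A-b)\Delta\ge A^2s(z)^2-b^2s(y)^2$. Hence

$$W\ge\rho^2A^2s(z)^2+(A^2-\rho^2b^2)s(y)^2=\rho^2A^2s(z)^2.\qquad\square$$

Define the following variant of the silver steps:

$$\mathbf p_0=(1),\qquad\mathbf p_{k+1}=(\mathbf p_k,\rho^{k-1},\mathbf p_k).\tag{19}$$

By Lemmas 2.3 and 2.4, $\mathbf p_k$ is proximal. It has $2^{k+1}-1$ entries and sum $\rho^k$.

**Lemma 2.5.** *Let $z$ be obtained from $x\in\mathcal C$ by a nonempty initial segment of $\mathbf p_k$. For all $p\in\mathrm{Sol}(\mathcal C,\varphi)$ and $q\in\mathcal C$,*

$$\|z-p\|\le\|x-p\|,\qquad\varphi(z)\le\varphi(q)+\|x-q\|^2+\rho^{2k-2}s(q)^2.$$

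*Proof.* For $k=0$, use (10). Assume the claim for $k$ and consider $\mathbf p_{k+1}$. The first copy of $\mathbf p_k$ is covered by the hypothesis. Put

$$b=\rho^{k-1},\quad y=T_{\mathbf p_k}x,\quad y'=T_by,\quad N=\|x-q\|^2+\rho^{2k}s(q)^2.$$

By (11) and (10), $\|y'-p\|^2\le\|y-p\|^2+b^2s(y)^2\le\|x-p\|^2$. The hypothesis, applied from $y'$, completes the first inequality.

By (10), (7) and (17), $\varphi(y)\le\varphi(q)+N/2$ and $\|y'-y\|^2\le b^2s(y)^2\le N/\rho^2$. For $z=y'$ and for all later points,

$$\varphi(z)\le\varphi(y)+\|y'-y\|^2+b^2s(y)^2.$$

For $z=y'$ this follows from (5) and (7). For later points it is the hypothesis with $(y',y)$ in place of $(x,q)$. Since $1/2+2/\rho^2<1$, the second inequality follows. □

The last lemma is a form of the usual closing argument for viscosity methods.

**Lemma 2.6.** *Let $G:\mathcal C\to\mathcal H$ be $\nu$-strongly monotone, $\nu>0$. Let $\hat x\in\mathrm{Sol}(\mathcal C,\varphi)$ satisfy $\langle G\hat x,x-\hat x\rangle\ge0$ for all $x\in\mathrm{Sol}(\mathcal C,\varphi)$. Let $y_j\in\mathcal C$, $0\le\theta_j\to0$ and $\sum_j\theta_j=\infty$. Suppose that, for some $K>0$ and all large $j$, numbers $V_j$ satisfy $\|y_j-\hat x\|^2\le V_j\le K\|y_j-\hat x\|^2$ and*

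$$V_{j+1}\le V_j-R(y_j)^2-2\theta_j\langle Gy_j,y_j-\hat x\rangle+K\theta_j^2(1+V_j).\tag{20}$$

*Then $y_j\to\hat x$.*

*Proof.* Put $c=\nu/K$ and $\xi_j=2\langle G\hat x,\hat x-y_j\rangle$. For large $j$, strong monotonicity gives

$$V_{j+1}\le(1-c\theta_j)V_j-R(y_j)^2+\theta_j\xi_j+K\theta_j^2.$$

As $\xi_j\le cV_j/2+2\|G\hat x\|^2/c$, we get $V_{j+1}\le(1-c\theta_j/2)V_j+O(\theta_j)$. So $\{V_j\}$, $\{y_j\}$ and $\{\xi_j\}$ are bounded.

Fix $\varepsilon>0$. There is $\eta>0$ such that $R(y_j)\le\eta$ implies $\xi_j\le\varepsilon$. Otherwise weak compactness and Lemma 2.1 would give a solution $y$ with $2\langle G\hat x,\hat x-y\rangle\ge\varepsilon$, which is impossible. If $R(y_j)>\eta$ and $j$ is large, then $\theta_j\xi_j\le R(y_j)^2$. In either case,

$$V_{j+1}\le(1-c\theta_j)V_j+2\varepsilon\theta_j$$

for large $j$. Since $\sum_j\theta_j=\infty$, it follows that $\limsup V_j\le2\varepsilon/c$. Let $\varepsilon\to0$. □

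## 3. Main results

We keep the assumptions of Section 1 on $\varphi$, $\psi$ and $\phi$. Under (C1), the operator $G=\phi-\mu\psi$ is Lipschitz and $(\sigma-\mu\delta)$-strongly monotone on $\mathcal C$. The convergence proofs use only these two properties of $G$. We write (3) as follows, and we also allow $\tau_n=0$.

**Algorithm 3.1.** *Choose $x_0\in\mathcal C$, $\{\varpi_n\}\subset(0,\infty)$ and $\{\tau_n\}\subset[0,1)$. For $n\ge0$, compute*

$$u_n=P_{\mathcal C}(x_n-\tau_nGx_n),\qquad x_{n+1}=P_{\mathcal C}(u_n-\varpi_n\nabla\varphi(u_n)).\tag{21}$$

Since $P_{\mathcal C}$ is nonexpansive, $\|u_n-x_n\|\le\tau_n\|Gx_n\|$ and

$$\|u_n-\hat x\|^2\le\|x_n-\hat x\|^2-2\tau_n\langle Gx_n,x_n-\hat x\rangle+\tau_n^2\|Gx_n\|^2.\tag{22}$$

Our general condition on $h_n=\varsigma\varpi_n$ lets the credits on both sides of a long step pay for it.

**(C3)** The sequence $\{h_n\}$ is bounded and, from some index on, reads $\mathbf a_1,b_1,\mathbf a_2,b_2,\dots$. The strings $\mathbf a_j$ have a bounded number of entries and credits $\gamma_j$ with $\inf_j\gamma_j>0$. Each $b_j\ge0$ is a single step, where $b_j=0$ means that no step is inserted, and

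$$\limsup_{j\to\infty}\frac{(b_j-1)^2}{(1+\gamma_j)(1+\gamma_{j+1})}<1.$$

**Theorem 3.1.** *Assume (C1), and either (C2′) or (C3). Then the sequence $\{x_n\}$ of Algorithm 3.1 converges strongly to the solution $\hat x$ of (4).*

*Proof.* **Step 1: (C2′) implies (C3).** Note that $(h-1)(h'-1)=1-hh'(1/h+1/h'-1)$. So there are $\varepsilon,q\in(0,1)$ such that, for large $n$,

$$h_n\ge\varepsilon,\qquad|h_{n+1}-h_n|\le2q,\qquad(h_n-1)(h_{n+1}-1)\le q^2.$$

Call a step short if it is at most $1+q$, and long otherwise. Two long steps cannot be adjacent, so eventually $h_n<4$. Starting at a short step, take each short step as a string. Let $b_j$ be the next step if that step is long, and $0$ otherwise.

The credits from Lemma 2.3 are bounded away from zero on $[\varepsilon,1+q]$. This settles the indices with $b_j=0$. If a long step $b$ has the neighbour $a$, then $1+\gamma(a)$ equals $1+a$ or $1/(a-1)$. Therefore

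$$0<\frac{b-1}{1+\gamma(a)}\le\max\Big\{\frac{1+2q}3,\;q^2\Big\}<1.$$

Multiplying these bounds for the two neighbours of $b$ gives (C3).

**Step 2: estimates within a block.** Assume (C3). Let the block $(\mathbf a_j,b_j)$ occupy the indices $n_j\le n<n_{j+1}$. Put

$$y_j=x_{n_j},\quad z_j=T_{\mathbf a_j}y_j,\quad\theta_j=\sum_{n_j\le n<n_{j+1}}\tau_n,\quad\varepsilon_j=\theta_j(1+\|y_j-\hat x\|).$$

Then $\theta_j\to0$ and $\sum_j\theta_j=\infty$. Below, $n$ belongs to block $j$, and $K$ denotes constants independent of $n$ and $j$.

We have $\|Gx\|\le K(1+\|x-\hat x\|)$. The maps $T_{h_n}$ fix $\hat x$ and are uniformly Lipschitz, and the blocks have bounded size. Hence

$$1+\|x_n-\hat x\|\le K(1+\|y_j-\hat x\|),\qquad\|u_n-x_n\|\le\tau_n\|Gx_n\|\le K\varepsilon_j.$$

Comparing the block with the same steps taken without viscosity gives

$$\|y_{j+1}-T_{b_j}z_j\|\le K\varepsilon_j.\tag{23}$$

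By (8), $\|x_{n+1}-u_n\|\le KR(u_n)\le K(R(y_j)+2\|u_n-y_j\|)$. Induction through the block yields

$$\|x_n-y_j\|+\|x_{n+1}-u_n\|\le K(R(y_j)+\varepsilon_j).\tag{24}$$

**Step 3: the distance to $\hat x$.** By (24) and the Lipschitz continuity of $G$,

$$\tau_n\big|\langle Gx_n,x_n-\hat x\rangle-\langle Gy_j,y_j-\hat x\rangle\big|\le K\varepsilon_j(R(y_j)+\varepsilon_j).$$

Sum (12) and (22) over the block and use (24). For some constant $K_1>0$,

$$\|y_{j+1}-\hat x\|^2\le\|y_j-\hat x\|^2-2\theta_j\langle Gy_j,y_j-\hat x\rangle+K_1R(y_j)^2+K\varepsilon_j^2.\tag{25}$$

**Step 4: descent of the envelope.** By (13), (23) and (9),

$$\begin{aligned}E_{\gamma_{j+1}}(y_{j+1})\le{}&E_{\gamma_j}(y_j)-\frac12\min\Big\{\gamma_j,\;1+\gamma_j-\frac{(b_j-1)^2}{1+\gamma_{j+1}}\Big\}s(z_j)^2\\&+K\varepsilon_js(z_j)+K\varepsilon_j^2.\end{aligned}$$

By (C3), the minimum is bounded below by a positive constant for large $j$. Young's inequality therefore absorbs the mixed term. Also, (7) and (23) give

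$$R(y_{j+1})\le R(z_j)+2\|y_{j+1}-z_j\|\le(1+2b_j)s(z_j)+K\varepsilon_j.$$

Thus there is $c>0$ such that, for large $j$,

$$E_{\gamma_{j+1}}(y_{j+1})+cR(y_{j+1})^2\le E_{\gamma_j}(y_j)+K\varepsilon_j^2.\tag{26}$$

**Step 5: conclusion.** Define

$$V_j=\|y_j-\hat x\|^2+(K_1+1)\big(R(y_j)^2+c^{-1}E_{\gamma_j}(y_j)\big).$$

Since $R(y_j)\le2\|y_j-\hat x\|$ and $E_{\gamma_j}(y_j)\le\|y_j-\hat x\|^2/(2\gamma_j)$, we have $V_j\le K\|y_j-\hat x\|^2$. Also $\varepsilon_j^2\le2\theta_j^2(1+V_j)$. Adding $(K_1+1)/c$ times (26) to (25) gives (20). By Lemma 2.6, $y_j\to\hat x$. Then $R(y_j)\to0$ and $\varepsilon_j\to0$, so (24) gives $x_n\to\hat x$. □

We turn to sharpness. Call a sequence $\{h_n\}\subset(0,\infty)$ *admissible* if Algorithm 3.1 with $\varpi_n=h_n/\varsigma$ converges strongly to $\hat x$ for all data as in Section 1, all $x_0\in\mathcal C$, and all $\mu$ and $\{\tau_n\}\subset(0,1)$ satisfying (C1).

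**Theorem 3.2.** *Let $a,b>0$.*

*(i) The sequence $(a,b,a,b,\dots)$ is admissible if and only if $1/a+1/b>1$ and $|a-b|<2$.*

*(ii) Let $\mathbf a$ be proximal, for example a string with entries in $(0,1]$ or one of the strings $\mathbf p_k$. Then $(\mathbf a,b,\mathbf a,b,\dots)$ is admissible if and only if $b<|\mathbf a|+2$.*

*(iii) No unbounded sequence is admissible.*

*Proof.* Sufficiency in (i) and (ii) follows from Theorem 3.1. For the rest we use the quadratic and Huber functions, the usual extremal examples for gradient descent (see [10]).

Take $\mathcal H=\mathcal C=\mathbb R$, $\phi=I$, $\mu=1$, $\psi\equiv w$ and $x_0=0$. Then $u_n=x_n+\tau_n(w-x_n)$. In each example $\hat x=0$.

For (i) and (ii), it suffices to construct bounded sequences such that $x_{n+1}=T_{h_n}u_n$, $x_n\not\to0$, and $u_n-x_n$ is positive and of exact order $1/(n+1)$. Indeed, for $w>1+\sup_nu_n$, the numbers $\tau_n=(u_n-x_n)/(w-x_n)$ lie in $(0,1)$, satisfy (C1) and generate these sequences.

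Multiplying $\varphi$ by $\lambda\in(0,1]$ keeps its gradient $1$-Lipschitz and has the same effect as multiplying all steps by $\lambda$. So we need only treat the two equality cases below. Put $\eta_j=\eta/(j+1)$ for $j\ge0$, with $\eta>0$.

*Case $1/a+1/b=1$.* Here $b>1$ and $(a-1)(b-1)=1$. Take $\varphi(x)=x^2/2$ and

$$u_{2j}=1,\quad x_{2j+1}=1-a,\quad u_{2j+1}=1-a+\eta_j,\quad x_{2j+2}=1-(b-1)\eta_j.$$

These sequences have the required properties.

*Case $b=A+2$, where $A$ is the sum of any string $(a_1,\dots,a_m)$.* Let $\varphi'(x)=\max\{-1,\min\{1,x\}\}$ and $(2m+1)\eta\le\min\{1,a_m\}$. Divide the indices into cycles of $2m+2$ steps. At the first index of cycle $j$ set $u_n=1+A$. At its other indices set $u_n=x_n+\eta_j$.

Write $A_i=a_1+\dots+a_i$, with $A_0=0$. The values of $u_n$ in the cycle are

$$1+A-A_i+i\eta_j\quad(0\le i\le m),$$

followed by

$$-1-A+A_i+(m+1+i)\eta_j\quad(0\le i\le m).$$

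Indeed, the values in the first group are at least $1$, and those in the second are at most $-1$, except for the last, which lies in $[-1,0]$. The cycle therefore ends at $(1+A)(1-(2m+1)\eta_j)$, and the required properties hold.

This proves necessity in (ii), and in (i) when $b\ge a+2$. If $a\ge b+2$, exchange $a$ and $b$ and discard the first index.

(iii) Take $\varphi(x)=x^2/2$ and $w=1$. Choose increasing indices $n_i\ge2^i$ with $4\le h_{n_i}\to\infty$, and put $\tau_n=1/(n+2)$ at all other indices. At $n=n_i$, the choices $\tau_n=1/h_n$ and $\tau_n=3/h_n$ give values of $u_n$ at distance $2|1-x_n|/h_n$. One of them therefore yields $|x_{n+1}|\ge\frac34|1-x_n|$. With these choices (C1) holds and $x_n\not\to0$. □

By (ii) with $\mathbf a=\mathbf p_k$, admissible sequences can have arbitrarily large average steps. By (iii), unbounded steps require a restriction on $\{\tau_n\}$ beyond (C1). The next theorem gives one. The repetition of blocks in its part (ii) follows the idea of [17].

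**Theorem 3.3.** *Let $\{h_n\}$ be the concatenation of $\mathbf p_{k_1},\mathbf p_{k_2},\dots$, for any integers $k_j\ge0$. Let $\tau_n=\theta_j\in[0,1)$ at the first step of the $j$th string and $\tau_n=0$ at all other steps. Assume (C1). Then the whole sequence $\{x_n\}$ converges strongly to $\hat x$. Moreover:*

*(i) If $k_j=j$, then $\min_{i\le n}\varphi(x_i)-\varphi^*=o(n^{-\alpha})$.*

*(ii) If $k_j=\lfloor\log_\rho j\rfloor$ and $j\sqrt{\ln j}\,\theta_j\to0$, for example $\theta_j=1/((j+1)\ln(j+1))$, then*

$$\varphi(x_n)-\varphi^*=o(n^{-\beta}).$$

*Proof.* Let $y_j$ be the iterate at the start of the $j$th string. Put $v_j=P_{\mathcal C}(y_j-\theta_jGy_j)$, $S_j=T_{\mathbf p_{k_j}}$ and $A_j=\rho^{k_j}\ge1$. Then $y_{j+1}=S_jv_j$. By (10) and $R\le s$,

$$2A_j\varphi(y_{j+1})+\|y_{j+1}-\hat x\|^2+R(y_{j+1})^2\le\|v_j-\hat x\|^2.\tag{27}$$

Together with (22), this gives (20) for $V_j=\|y_j-\hat x\|^2+R(y_j)^2$. So $y_j\to\hat x$ by Lemma 2.6, and $\|v_j-y_j\|=O(\theta_j)$. The first inequality of Lemma 2.5 now gives $x_n\to\hat x$.

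(i) By (27), $\varphi(y_{j+1})=o(\rho^{-j})=o(2^{-\alpha j})$. The point $y_{j+1}$ is reached in at most $2^{j+2}$ steps. This proves (i).

(ii) The main task is to show that

$$s(y_J)=o(J^{-2}).\tag{28}$$

We do this by comparing $\{y_j\}$ with orbits without viscosity on dyadic windows. Fix a large $J$. Let $\bar s$, $\varepsilon$ and $D$ be the maxima of $s(y_j)$, $\|v_j-y_j\|$ and $\|y_j-\hat x\|$ over $J/2\le j\le J$. In this range, $J/5\le A_j\le J$. Put

$$B=\frac D{J^2}+\frac{\varepsilon\sqrt{\ln J}}J.$$

Then $\varepsilon\le JB$, and $J^2B\to0$ as $J\to\infty$. From now on $K$ denotes absolute constants.

For each power of two $m\le J/4$, define

$$q_m=S_{J-m-1}\cdots S_{J-2m}\,y_{J-2m}.$$

By (17), the slopes of the successive points of this orbit do not exceed $\bar s$. Let $d_i$ be the distance from its $i$th point to $y_{J-2m+i}$. Then $d_0=0$, and (18) gives $d_{i+1}^2\le(d_i+\varepsilon)^2+4J^2\bar s^2$. By induction, $d_i\le i\varepsilon+2J\bar s\sqrt i$. In particular,

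$$\|y_{J-m}-q_m\|\le m\varepsilon+2J\bar s\sqrt m.\tag{29}$$

By Lemma 2.4(ii), the string leading from $y_{J-2m}$ to $q_m$ is proximal, and its sum is at least $mJ/5$. If $2m\le J/4$, apply (17) with $q=q_{2m}$ and use (29) for $2m$:

$$s(q_m)^2\le s(q_{2m})^2+K\Big(\frac{\varepsilon^2}{J^2}+\frac{\bar s^2}m\Big).$$

The largest permitted $m$ exceeds $J/8$, and for it (17) with $q=\hat x$ gives $s(q_m)\le40D/J^2$. Summing over at most $\log_2J$ scales, we obtain for every permitted $m$

$$s(q_m)\le K\big(B+\bar s/\sqrt m\big).\tag{30}$$

Next let $J-m\le j<J$. Inequality (10) with $p=y_j$ and inequalities (17) with $q=y_j$ give

$$s(y_{j+1})^2\le\frac{10}J\Big(\varphi(y_j)-\varphi(y_{j+1})\Big)+25B^2,$$

$$s(y_{j+1})^2\le s(y_j)^2+25B^2,\qquad\|y_{j+1}-y_j\|\le J(B+2\bar s).$$

The second of these implies $s(y_J)^2\le s(y_{j+1})^2+25mB^2$. Averaging the first over $j$ therefore yields

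$$s(y_J)^2\le\frac{10}{mJ}\big(\varphi(y_{J-m})-\varphi(y_J)\big)+50mB^2.\tag{31}$$

The third, with (29), gives $\|q_m-y_J\|\le2mJ(B+2\bar s)$. By (6), (29) and (30),

$$\begin{aligned}\varphi(y_{J-m})-\varphi(y_J)&\le\bar s\,\|y_{J-m}-q_m\|+s(q_m)\|q_m-y_J\|\\&\le KmJ\big(B+\bar s/\sqrt m\big)(B+\bar s).\end{aligned}$$

Insert this in (31) and use $2B\bar s\le\sqrt mB^2+\bar s^2/\sqrt m$. For an absolute constant $K_0$,

$$s(y_J)^2\le K_0\big(\bar s^2/\sqrt m+mB^2\big).$$

Now fix a power of two $m$ with $\sqrt m\ge32K_0$, and put $w_j=j^4s(y_j)^2$. As $J\to\infty$,

$$w_J\le\tfrac12\max_{J/2\le j\le J}w_j+o(1).$$

Applying this at the indices where $w_J=\max_{j\le J}w_j$ shows that $\{w_j\}$ is bounded. Taking upper limits then gives $w_j\to0$, which is (28).

Finally, let $x_n$ be any iterate produced by the $j$th string. Lemma 2.5 with $x=v_j$ and $q=y_j$, together with (6) and (28), gives

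$$\varphi(x_n)\le s(y_j)\|y_j-\hat x\|+\|v_j-y_j\|^2+j^2s(y_j)^2=o(j^{-2}).$$

Since $n\le\sum_{i\le j}2^{k_i+1}\le2j^{1+1/\alpha}$, we have $j^{-2}\le(n/2)^{-\beta}$. This proves (ii). □

**Remark 3.1.** These rates are impossible with bounded steps, and hence under (C2). Let $h_n\le H$ with $H\ge1$, and let $r\ge2$. Take $\mathcal C=[0,1]$, $Gx=x-1$ and $x_0=1$. Let $\varphi'(x)=x^r/(2rH)$ on $[0,1]$, extended continuously by constants.

For any $\{\tau_n\}\subset[0,1)$ we have $u_n\ge x_n$, so $x_{n+1}\ge x_n-x_n^r/(2r)$. Bernoulli's inequality gives $x_{n+1}^{1-r}\le x_n^{1-r}+1$. Hence

$$\min_{i\le n}\varphi(x_i)-\varphi^*\ge c\,(n+1)^{-(r+1)/(r-1)}$$

for some $c>0$. The exponent $(r+1)/(r-1)$ tends to $1$ as $r\to\infty$.

## 4. Conclusions

The hybrid method (3) converges strongly for many step sequences whose individual gradient steps are not nonexpansive. Theorem 3.1 extends the theorem of Zheng and Yin to such sequences with the same iteration, the same condition (C1) and the same limit. Theorem 3.2 shows that the new conditions are exact for period two and for a repeated proximal string followed by one further step. With unbounded steps and one viscosity step per block, Theorem 3.3 gives accelerated rates for the objective values while preserving strong convergence. We do not obtain a rate for $\|x_n-\hat x\|$, and a description of all admissible step sequences is left open.
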